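# A Quadratic Lower Bound for Testing Whether a Safe Domain Is Star-Shaped About an Unknown Center

Claude

*Autonomous unpublished manuscript*

**Abstract** The directional formulas of Royset and Polak for a failure probability and its gradient require a star-shaped safe domain. They suggest checking this numerically, with the origin as center. We bound the cost of such a check when any center is allowed. The task is to distinguish bounded safe domains in $m$ standard normal variables that are transversally star-shaped about some point from those that differ from every star-shaped set by probability at least $\epsilon$. For large $m$ and small $\epsilon$, every adaptive randomized test needs $\Omega(m^2+m/\epsilon)$ performance function values, and $\Omega(m/\epsilon)$ evaluations if derivatives are supplied. The bounds hold for one smooth performance function whose first two derivatives are bounded, on a ball containing the safe domain, by a polynomial in $m/\epsilon$. Under such derivative bounds, a cutting-plane test attains both up to logarithmic factors. For a prescribed center, the cost is bounded independently of $m$.

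**Keywords** Failure probability · Directional simulation · Star-shaped sets · Oracle complexity · Property testing

## 1 Introduction

In reliability-based design, a structure is described by performance functions $g_1,\dots,g_K$ of a random vector $u\in\mathbb R^m$ with standard normal distribution $\mathbb P$. We fix the design and omit it from the notation. Given nonempty sets $\mathbf C_i\subset\{1,\dots,K\}$, the failure domain, safe domain and failure probability are

$$\mathcal F=\bigcup_i\bigcap_{k\in\mathbf C_i}\{u\mid g_k(u)\le0\},\qquad S=\mathbb R^m\setminus\mathcal F,\qquad p=\mathbb P[\mathcal F].$$

The set $S$ is star-shaped about $c$ if it contains the segment $[c,u]$ whenever it contains $u$. In that case,

$$p=\int_{\mathbb B}\int_{r(w)}^\infty\varphi_m(c+rw)\,r^{m-1}\,dr\,dw,\tag{1}$$

where $\mathbb B$ is the unit sphere with its surface measure, $\varphi_m$ is the normal density, and $r(w)$ is the distance from $c$ to $\mathcal F$ in direction $w$. Sampling $w$ gives the directional estimator of Deák [2].

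Royset and Polak [1] base a gradient formula and a convergent optimization algorithm on (1) with $c=0$. They observe that star-shapedness can be hard to establish analytically, and they check it by comparing (1) with a crude Monte Carlo estimate. The sample size of this check does not grow with $m$. However, a domain that fails it may still admit (1) with another center. We ask whether a similarly cheap check can tell if any center exists.

The exact version of this question is classical. By Krasnosel'skii's theorem [3], a compact set is star-shaped if every $m+1$ of its points are visible from a common point. In [4], this is used to show that the decision problem for compact smooth regions is $\forall\mathbb R$-complete. That result concerns computation from an explicit description, and does not count function evaluations.

Evaluation counts are the subject of property testing. For convexity under the normal distribution, tests that use only random samples are studied in [5]. In [6], there are polynomial lower bounds for adaptive tests with one-sided error and for nonadaptive tests with two-sided error. Feasibility of linear constraints is testable from $O(m/\epsilon)$ sampled constraints [7]. This is relevant because every tangent plane of $S$ imposes a linear constraint on the center. However, each constraint in [7] is read in full, whereas a function value reveals only part of a tangent plane. We know of no earlier evaluation bounds for testing star-shapedness about an unknown center.

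Our results are as follows. Here $L$ bounds the radius of $S$, the first two derivatives of the $g_k$, and the reciprocal of a transversality constant, and $\Lambda=\log(mL/\epsilon)$. The lower bounds require $m$ large, $\epsilon$ below an absolute constant, and $L\ge(m/\epsilon)^{25}$. They allow adaptivity and two-sided error.

| Center | Information | Lower bound | Upper bound |
|---|---|---|---|
| prescribed | values | $\Omega(1/\epsilon)$ | $O(\epsilon^{-1}\log(1/\epsilon))$ |
| unknown | values and derivatives | $\Omega(m/\epsilon)$ | $O(m\Lambda^3/\epsilon)$ |
| unknown | values | $\Omega(m^2+m/\epsilon)$ | $O(m^2\Lambda+m\Lambda^3/\epsilon)$ |

The quadratic term comes from a problem about nearly singular matrices. Related lower bounds are known for rank from vector-matrix-vector queries [8], for the memory needed to find a null vector [9], and for the least eigenvalue from matrix-vector products [10]. We need a quadratic bound that allows adaptive queries, exact real answers and an inverse polynomial gap at the same time, and we prove one. The device of truncating a likelihood ratio when the queries become correlated with a hidden vector is taken from [11].

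Section 2 defines the testing problem and treats a prescribed center. Section 3 proves the matrix lower bound, and Sect. 4 converts it into performance functions. Section 5 gives the nearly matching algorithm.

## 2 Star-Shaped Safe Domains

Let $B(c,R)$ be the closed ball with center $c$ and radius $R$. We use a quantitative form of the boundedness and smoothness conditions in [1], with one more derivative.

**Assumption 2.1** For given numbers $2\le R\le L$:

(i) $S\subset B(0,R)$.

(ii) Each $g_k$ is twice continuously differentiable, with $\|\nabla g_k\|\le L$ and $\|\nabla^2g_k\|\le L$ on $B(0,R+2)$.

We call $c$ a *regular center* if, for every $k$,

$$g_k(c)>0,\qquad \nabla g_k(u)^T(u-c)\le-1/L\quad\text{whenever }g_k(u)=0.\tag{2}$$

Each $g_k$ then has at most one zero on each ray from $c$, and changes sign there. Hence $S$ is star-shaped about $c$. For $c=0$, condition (2) corresponds to Assumptions 2.1(ii) and 2.2(iii) of [1].

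Define

$$\Delta(c)=\inf\{\mathbb P[S\triangle S']\mid S'\text{ is Borel and star-shaped about }c\},\qquad\Delta^*=\inf_{c\in\mathbb R^m}\Delta(c).$$

The part of $S$ visible from $c$ is star-shaped about $c$, and the right-hand side of (1) is the probability of its complement. Thus, if $\Delta^*\ge\epsilon$, formula (1) overestimates $p$ by at least $\epsilon$ for every center.

Let $0<\epsilon\le1/2$. An *$\epsilon$-test* is a randomized algorithm that knows $m,R,L,\epsilon$ and the sets $\mathbf C_i$, and evaluates $(g_1,\dots,g_K)$ at adaptively chosen points. For every system satisfying Assumption 2.1, it must

- accept with probability at least $2/3$ if there is a regular center;
- reject with probability at least $2/3$ if $\Delta^*\ge\epsilon$.

Its cost is the worst-case number of evaluations. Answers are exact real numbers, and all other computation is free.

We first consider a prescribed center. A *reversal* for $c$ is a pair $u'\in\mathcal F$, $u''\in S$ with $u'\in[c,u'']$. It proves that $S$ is not star-shaped about $c$. The following procedure applies the binary search test for sortedness from [12] along a random ray.

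**Proposition 2.1** *For any $c$, there is a procedure that uses $\lceil\log_2(2/\epsilon)\rceil+1$ evaluations and finds a reversal with probability at least $\Delta(c)-\epsilon/2$.*

*Proof* Let $l=\lceil\log_2(2/\epsilon)\rceil$ and $n=2^l$. For $w\in\mathbb B$, let $0=r_0<r_1<\dots<r_n=\infty$ be the $j/n$-quantiles of $\|u-c\|$, given that $u-c$ has direction $w$. Declare index $0$ safe and index $n$ failed, and give every other index $j$ the status of $c+r_jw$. With $l$ evaluations, bisection finds a safe index $j=j(w)$ such that $j+1$ is failed. The set $S'=\{c+rw\mid w\in\mathbb B,\ 0\le r\le r_{j(w)}\}$ is Borel and star-shaped about $c$.

Draw $u=c+rw$ from $\mathbb P$, run the bisection on its ray, and evaluate at $u$. With probability at least $\Delta(c)-1/n$, we have $u\in S\triangle S'$ and $r\notin[r_j,r_{j+1}]$. If $r<r_j$, then $(u,c+r_jw)$ is a reversal. If $r>r_{j+1}$, then $(c+r_{j+1}w,u)$ is a reversal. □

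Repeating the procedure $\lceil3/\epsilon\rceil$ times distinguishes a regular center $c$ from one with $\Delta(c)\ge\epsilon$.

## 3 Matrix Model

In this section $d$ is large, and

$$C_0=10^5,\qquad M=C_0d,\qquad\rho=1/(64C_0),\qquad N=\lfloor\kappa d\rfloor.$$

The constant $\kappa\in(0,1/25]$ is chosen so that $(6eC_0/\kappa)^\kappa\le e^{\rho/64}$. Let $\Gamma$ be the number of subsets of $\{1,\dots,M\}$ with at most $N$ elements. Since $\Gamma\le(eC_0/\kappa)^{\kappa d}$,

$$6^N\Gamma\le e^{\rho d/64}.\tag{3}$$

For $0<\eta\le1$, define a distribution $\mathsf P_\eta$ as follows. Draw $\theta$ from $\mathcal N(0,I/d)$ on $\mathbb R^d$, whose density we call $\pi$, and put $\sigma^2=\|\theta\|^2+\eta^2$. Given $\theta$, draw the rows $a_1,\dots,a_M$ of a matrix $A$ independently from $\mathcal N(0,I-\theta\theta^T/\sigma^2)$. Thus each $a_i^T\theta$ is of order $\eta$. Let $A_H$ be the submatrix with rows in $H$.

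The next lemma collects standard estimates. Its proof is in the Appendix.

**Lemma 3.1** *With $\mathsf P_\eta$-probability $1-o(1)$ as $d\to\infty$, uniformly in $\eta$, the following hold:*

(i) *$1/2\le\|\theta\|\le3/2$ and $|\theta_1|\ge d^{-3/4}$. In particular, $1/2\le\sigma\le2$.*

(ii) *For every $i$, $\|a_i\|\le2\sqrt d$, $|a_i^T\theta|\le\eta\sqrt d$, and the last $d-1$ coordinates of $a_i$ have norm at least $3$.*

(iii) *$A_HA_H^T\succeq(d/4)I$ whenever $1\le|H|\le N$.*

(iv) *For every $v\in\mathbb R^d$, at least $M/2$ rows satisfy $|a_i^Tv|\ge\eta\|v\|/4$.*

A *probe* of row $i$ in direction $v$ returns $a_i^Tv$. A *read* of row $i$ returns $a_i$. We call an adaptive algorithm *short* if it makes at most $N^2/2$ probes and $N/2$ reads. We show that short algorithms cannot distinguish two small values of $\eta$.

Our estimates are uniform over algorithms, so we may fix the random seed. We may also assume that the probe directions for each row are orthonormal, and that no row is queried after it has been read. Finally, we replace the $(N+1)$st probe of any row by a read. There are then at most $N$ reads in total, and at most $N$ probes per row.

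At a given time, let $H$ be the set of rows read. For $i\notin H$, let $\Pi_i$ be the orthogonal projection onto the directions probed in row $i$. For $i\in H$, let $\Pi_i=I$. The algorithm knows $b_i=\Pi_ia_i$.

Let $\mathsf E$ denote expectation under the reference distribution in which $\theta\sim\pi$ and the rows are independent standard normal vectors, independent of $\theta$. By induction over the queries, given the answers, the rows are independent under this distribution, with laws $\mathcal N(b_i,I-\Pi_i)$.

The density of $\mathsf P_\eta$ relative to the reference distribution is $\prod_i(\sigma/\eta)\exp(-(a_i^T\theta)^2/(2\eta^2))$. Its conditional expectation, given $\theta$ and the answers so far, is therefore $\prod_i\ell_i$, where

$$\ell_i=\frac\sigma{s_i}\exp\Big(-\frac{(b_i^T\theta)^2}{2s_i^2}\Big),\qquad s_i^2=\eta^2+\|(I-\Pi_i)\theta\|^2.\tag{4}$$

The main step is to show that probes stay nearly orthogonal to $\theta$. Informally, an overlap $\rho$ has prior probability $\exp(-\Omega(\rho d))$. Until it is reached, the unread rows contribute only $\exp(O(\rho^2M))$ to the likelihood.

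**Lemma 3.2** *For a short algorithm, with $\mathsf P_\eta$-probability $1-o(1)$, uniformly in $\eta$, the final projections satisfy $\|\Pi_i\theta\|^2\le\rho\sigma^2$ for all $i\notin H$.*

*Proof* Put $\tau_i=\|\Pi_i\theta\|^2/\sigma^2$ and $\mu_i=b_i^T\theta/\sigma$. Let $E_t$ be the event that

- query $t+1$ is the first probe after which the probed row has $\tau_i>\rho$;
- $1/2\le\sigma\le2$, and the rows read by time $t$ satisfy $A_HA_H^T\succeq(d/4)I$.

This event is determined by $\theta$ and the first $t$ answers. By Lemma 3.1, it suffices to show that $\sum_{t\le d^2}\mathsf P_\eta[E_t]\to0$.

Let $U=\prod_{i\in H}\ell_i$ and $V=\prod_{i\notin H}\ell_i$, both taken at time $t$. By the Cauchy–Schwarz inequality,

$$\mathsf P_\eta[E_t]^2=\big(\mathsf E[1_{E_t}UV]\big)^2\le\mathsf E[1_{E_t}U]\;\mathsf E[1_{E_t}UV^2].\tag{5}$$

First, consider $\mathsf E[1_{E_t}U]$. Condition on the first $t$ answers. This fixes $A_H$ and the projection $\Pi$, of rank at most $N$, that the next probe will produce. On $E_t$, we have $\|\Pi\theta\|^2>\rho/4$ and

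$$U\le(2/\eta)^{|H|}\exp\big(-\|A_H\theta\|^2/(2\eta^2)\big).$$

The right-hand side times $\pi(\theta)$ is a multiple of a centered normal density with covariance at most $I/d$. The multiple is

$$(2/\eta)^{|H|}\det\big(I+A_HA_H^T/(d\eta^2)\big)^{-1/2}\le4^N.$$

Under that normal density, $\exp(d\|\Pi\theta\|^2/4)$ has mean at most $2^{N/2}$. Markov's inequality gives

$$\mathsf E[1_{E_t}U]\le6^Ne^{-\rho d/16}.\tag{6}$$

Next, consider the second factor in (5), and fix $\theta$. We have $\ell_i=\lambda(\tau_i,\mu_i)$, where

$$\lambda(\tau,\mu)=(1-\tau)^{-1/2}\exp\Big(-\frac{\mu^2}{2(1-\tau)}\Big).$$

Under the reference distribution, each query changes one pair $(\tau_i,\mu_i)$. The increment of $\tau_i$ is determined by the past, and the increment of $\mu_i$ is centered normal with that variance.

For $Z$ standard normal and $\tau\le\tau'<1$, we have $\lambda(\tau,\mu)=\mathsf E\lambda(\tau',\mu+\sqrt{\tau'-\tau}\,Z)$. For $\tau\le\rho$, define

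$$W(\tau,\mu)=\mathsf E\big[\lambda(\rho,\mu+\sqrt{\rho-\tau}\,Z)^2\big].$$

Then $W\ge\lambda^2$ by Jensen's inequality, and $W(0,0)=(1-\rho^2)^{-1/2}$.

Fix a set $H_0$ of at most $N$ rows, and consider the process

$$\prod_{i\in H_0}\lambda(\tau_i,\mu_i)\prod_{i\notin H_0}W(\tau_i,\mu_i).$$

Stop it just before any query that would make $\tau_i>\rho$ for some $i\notin H_0$. Each query changes one factor and preserves its conditional mean, so the stopped process is a nonnegative martingale. On $E_t\cap\{H=H_0\}$, it has not stopped before time $t$, and its value at time $t$ is at least $UV^2$. Summing over $H_0$ and integrating over $\theta$, we obtain

$$\mathsf E[1_{E_t}UV^2]\le\Gamma(1-\rho^2)^{-M/2}\le\Gamma e^{\rho^2M}=\Gamma e^{\rho d/64}.\tag{7}$$

By (3) and (5)–(7), $\mathsf P_\eta[E_t]\le e^{-\rho d/64}$. □

Consequently, only the rows that have been read are sensitive to $\eta$. There are fewer than $d$ of them, and a small displacement of $\theta$ compensates for a change of $\eta$.

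**Theorem 3.1** *Let $\eta'=d^{-3}$. Uniformly over $0<\eta\le\eta'$ and over short algorithms,*

$$\mathsf P_{\eta'}[\text{accept}]\ge\mathsf P_\eta[\text{accept}]-o(1).$$

*Proof* Fix a complete sequence of answers. By (4), its likelihood under $\mathsf P_\eta$, relative to the reference distribution, is $\int f_\eta(\theta)\,d\theta$, where

$$f_\eta(\theta)=\eta^{-|H|}\exp\Big(-\frac{\|A_H\theta\|^2}{2\eta^2}+\Psi(\theta,\eta)\Big),$$

$$\Psi(\theta,\eta)=\log\pi(\theta)+M\log\sigma-\sum_{i\notin H}\Big(\log s_i+\frac{(b_i^T\theta)^2}{2s_i^2}\Big).$$

Let $\Pi_H$ be the orthogonal projection onto the span of the rows read. Let $G$ be the set of $\theta$ such that

$$1/2\le\|\theta\|\le3/2,\qquad\|\Pi_H\theta\|\le2\eta\sqrt d,\qquad s_i\ge1/4\quad(i\notin H).$$

We set $G=\emptyset$ if the rows read are linearly dependent or if some $\|b_i\|>2\sqrt d$. By Lemmas 3.1 and 3.2, $\mathsf P_\eta[\theta\in G]=1-o(1)$. Here we use $\|\Pi_H\theta\|\le2\|A_H\theta\|/\sqrt d$, which follows from Lemma 3.1(iii).

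Consider the linear map

$$\theta'=\theta+(\eta'/\eta-1)\Pi_H\theta.$$

When $G\ne\emptyset$, its determinant is $(\eta'/\eta)^{|H|}$. Also, $A_H\theta'/\eta'=A_H\theta/\eta$. Therefore

$$f_{\eta'}(\theta')\,d\theta'=e^{\Psi(\theta',\eta')-\Psi(\theta,\eta)}f_\eta(\theta)\,d\theta.\tag{8}$$

For $\theta\in G$, the segment from $(\theta,\eta)$ to $(\theta',\eta')$ has length at most $3d^{-5/2}$. The functions $\sigma$ and $s_i$ are $1$-Lipschitz in $(\theta,\eta)$. Hence $\sigma$ and the $s_i$ with $i\notin H$ exceed $1/8$ on the segment, and $\|\nabla\Psi\|=O(Md)=O(d^2)$ there. The exponent in (8) is thus $O(d^{-1/2})$, and

$$\int f_{\eta'}\ge(1-o(1))\int_Gf_\eta.$$

Integrating over the accepting answer sequences completes the proof. □

## 4 Lower Bounds

We encode $A$ in a single performance function. Each row governs a thin wedge of $\mathbb R^m$, in which the safe domain has stripes. Rays from $c$ can follow the stripes only if $c$ nearly solves the linear equation given by that row.

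Let $d=m-1$, let $J$ be a positive integer, and put

$$\nu=mJ,\qquad\omega=\nu^{11}.$$

Throughout this section $m$ is sufficiently large, and all estimates are uniform in $J$.

Divide $[0,1]$ into $2MJ$ equal intervals $\mathcal I_{ij\pm}$, indexed by $1\le i\le M$, $1\le j\le J$ and a sign. Let $\beta_{ij\pm}:\mathbb R\to[0,1]$ be rescaled copies of one smooth function, supported in the interior of $\mathcal I_{ij\pm}$ and equal to $1$ on its middle half. Let $\chi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

Write $u=(u_1,u_2,z)$ with $z\in\mathbb R^{m-2}$, and set

$$h_{i\pm}(u)=a_i^T(1/m,z)\pm u_2,\qquad\psi_{i\pm}(u)=h_{i\pm}(u)/u_1.$$

Given $j_1,\dots,j_M\in\{1,\dots,J\}$, define

$$g(u)=\frac54-\frac{\|u\|^2}m-\chi(u_1)\sum_{i,\pm}\beta_{ij_i\pm}(u_2/u_1)\sin^2\big(\omega\psi_{i\pm}(u)\big),\tag{9}$$

where the last term is zero for $u_1\le1/2$. This function is infinitely differentiable, and at each point at most one summand is nonzero. We take $K=1$ and $S=\{g>0\}$.

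**Lemma 4.1** *If Lemma 3.1(ii) holds, then $g$ satisfies Assumption 2.1 with $R=2\sqrt m$ and any $L\ge\nu^{25}$. Moreover, $p\le1/J+e^{-m/100}$.*

*Proof* Clearly $S\subset\{\|u\|^2<5m/4\}$. On $B(0,R+2)\cap\{u_1\ge1/2\}$, the first two derivatives of $\psi_{i\pm}$ and $u_2/u_1$ are $O(m)$. Those of $\beta_{ij\pm}$ are $O(\nu)$ and $O(\nu^2)$. Hence the first two derivatives of $g$ are $O(\omega^2m^2)=O(\nu^{24})$.

Failure requires that $\|u\|^2\ge5m/4$ or that $u_2/u_1$ lie in a set of length $1/J$. The first event has probability at most $e^{-m/100}$ by Chernoff's bound. The second has probability at most $1/J$, because $u_2/u_1$ has a standard Cauchy density. □

**Lemma 4.2** *If Lemma 3.1(i, ii) holds with $\eta=\nu^{-13}$, then $g$ has a regular center $c$ with $\|c\|\le2m^{-1/4}$, for any $L\ge4$.*

*Proof* Let $c=(0,0,c_z)$, where $(1/m,c_z)=\theta/(m\theta_1)$. Then $\|c\|\le2m^{-1/4}$, $g(c)>0$, and $|h_{i\pm}(c)|\le\eta\nu$.

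Let $D$ denote the operator $(u-c)^T\nabla$. On $\{u_1\ge1/2\}$,

$$D(u_2/u_1)=0,\qquad D\chi(u_1)\ge0,\qquad D\psi_{i\pm}=-h_{i\pm}(c)/u_1.$$

Therefore $Dg(u)\le-2u^T(u-c)/m+2\omega\eta\nu$ for all $u$. At a zero of $g$ we have $\|u\|^2\ge m/4$. Since $\omega\eta\nu=1/\nu$, it follows that $Dg(u)\le-1/2+o(1)\le-1/4$ there. □

**Lemma 4.3** *There is an absolute constant $\epsilon_0>0$ such that, if Lemma 3.1(ii, iv) holds with $\eta=d^{-3}$, then $\Delta^*\ge\epsilon_0/J$.*

*Proof* Fix any $c=(c_1,c_2,c_z)\in\mathbb R^m$. All estimates below are uniform in $c$. Apply Lemma 3.1(iv) to $v=(1/m,c_z)$. For at least $M/2$ indices $i$, we can choose the sign so that $h=h_{i\pm}$ satisfies

$$|h(c)|+|c_1|=|a_i^Tv|+|c_2|+|c_1|\ge\nu^{-5}(1+\|c\|).\tag{10}$$

For each such $i$, write $\psi=h/u_1$. Let $D_i$ be the event that $2\le u_1\le3$ and that $u_2/u_1$ lies in the middle quarter of $\mathcal I_{ij_i\pm}$. These events are disjoint, and each has probability at least $\alpha/(MJ)$, where $\alpha>0$ is absolute.

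Draw $u$ from $\mathbb P$. Independently, draw $t$ uniformly from $[0,t_0]$, where $t_0=\nu^{-3}/(1+\|c\|)$. Put $u(t)=u+t(u-c)$. We claim that

$$\Pr[u\notin S,\ u(t)\in S\mid D_i]\ge1/10.\tag{11}$$

Condition on $(u_1,u_2)$ in $D_i$. Then $\psi(u)$ is normal, with mean $O(1)$ and standard deviation between $1$ and $\sqrt m$. With conditional probability $1/2-o(1)$, all three of the following hold:

$$\sin^2(\omega\psi(u))\ge\frac12,\qquad\Big|\frac{\|u\|^2}m-1\Big|\le\frac1{20},\qquad|c_1\psi(u)-h(c)|\ge\frac{|h(c)|+|c_1|}{3m^2}.\tag{12}$$

Indeed, the first has probability $1/2-o(1)$ because $\omega\to\infty$, and the second has probability $1-o(1)$. If $|h(c)|\ge2m|c_1|$, the third holds whenever $|\psi(u)|\le m$. Otherwise, it holds whenever $|\psi(u)-h(c)/c_1|\ge1/m$. In both cases it has probability $1-o(1)$.

Fix $u$ satisfying (12). Then $g(u)\le5/4-19/20-1/2<0$. For $0\le t\le t_0$, we have $\|u(t)-u\|\le\nu^{-2}$, whereas the intervals have length at least $1/(2C_0\nu)$. Thus both cutoff factors remain equal to $1$ at $u(t)$, and $\|u(t)\|^2/m\le11/10$. It follows that $u(t)\in S$ whenever $\sin^2(\omega\psi(u(t)))\le1/8$.

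Since $h$ is affine,

$$\frac d{dt}\psi(u(t))=\frac{u_1\,(c_1\psi(u)-h(c))}{(u_1+t(u_1-c_1))^2}.$$

The phase $\omega\psi(u(t))$ is therefore monotone in $t$, with speed constant up to a factor $1+o(1)$. By (10) and (12), it traverses an interval of length at least $\omega\nu^{-10}/12=\nu/12$. Hence $u(t)\in S$ for a fraction of $[0,t_0]$ that is at least $(2/\pi)\arcsin(8^{-1/2})-o(1)>0.22$. This proves (11). Summing over $i$,

$$\Pr[u\notin S,\ u(t)\in S]\ge\alpha/(20J).\tag{13}$$

Let $S'$ be star-shaped about $c$. Then $u(t)\in S'$ implies $u\in S'$, so the event in (13) forces $u$ or $u(t)$ into $S\triangle S'$. For fixed $t$, the law of $u(t)$ is $\mathcal N(-tc,(1+t)^2I)$. Its relative entropy with respect to $\mathbb P$ is at most $t^2(m+\|c\|^2/2)$. By Pinsker's inequality, its total variation distance from $\mathbb P$ is at most $\nu^{-2}$. Consequently,

$$2\,\mathbb P[S\triangle S']+\nu^{-2}\ge\alpha/(20J),$$

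and we may take $\epsilon_0=\alpha/50$. □

**Theorem 4.1** *Let $m$ be sufficiently large, $0<\epsilon\le\epsilon_0$, $K=1$, $R=2\sqrt m$ and $L\ge(m/\epsilon)^{25}$. Then, with absolute implied constants:*

(i) *Every $\epsilon$-test that uses function values has cost $\Omega(m^2+m/\epsilon)$.*

(ii) *Every $\epsilon$-test has cost $\Omega(m/\epsilon)$, even if each evaluation also returns the derivatives of all orders.*

*Both bounds remain valid if the test is promised that $g\in C^\infty$, that $p\le2\epsilon/\epsilon_0+e^{-m/100}$, and that either $\Delta^*\ge\epsilon$ or a regular center lies within $2m^{-1/4}$ of the origin.*

*Proof* Let $J=\lfloor\epsilon_0/\epsilon\rfloor$. Draw the $j_i$ uniformly and independently of each other and of $A$. Apply a test of cost $Q$ to (9), stopping it after $Q$ evaluations if the input violates the promises. By Lemmas 3.1 and 4.1–4.3, it accepts with probability at least $2/3-o(1)$ when $\eta=\nu^{-13}$. It accepts with probability at most $1/3+o(1)$ when $\eta=d^{-3}$.

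Given the $j_i$, a value of $g$ can be computed from at most one probe of $A$. Hence, for a test that uses values, Theorem 3.1 implies $Q>N^2/2=\Omega(m^2)$.

Now consider (ii). An evaluation at $u$, with all derivatives, is simulated as follows. If $u_1>1/2$ and $u_2/u_1$ lies in the interior of $\mathcal I_{ij\pm}$, ask whether $j_i=j$. If so, read row $i$, unless it has been read already. No other information is needed.

A question about an unread row with fewer than $J/2$ earlier negative answers succeeds with conditional probability at most $2/J$. At most $2Q/J$ rows receive $J/2$ or more negative answers. Thus the expected number of rows read is at most $4Q/J$.

Suppose that $Q\le NJ/80$. Then more than $N/2$ rows are read with probability at most $1/10$. Rejecting just before this happens gives a short algorithm. It accepts with probability at least $2/3-1/10-o(1)$ when $\eta=\nu^{-13}$, and at most $1/3+o(1)$ when $\eta=d^{-3}$. This contradicts Theorem 3.1. Hence $Q>NJ/80=\Omega(m/\epsilon)$, which proves (ii) and completes (i). □

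The construction also gives the lower bound for a prescribed center. Fix $A$ as in Lemma 4.3, and let all $j_i$ equal one uniformly random $j$. With $Q$ evaluations, a test sees a difference between (9) and $5/4-\|u\|^2/m$ with probability at most $Q/J$. The latter function has the origin as a regular center, so $Q\ge J/3$.

We also obtain a statement about sets alone.

**Corollary 4.1** *For large $m$, any adaptive randomized algorithm needs $\Omega(m^2)$ membership queries to distinguish, with success probability $2/3$, sets that are star-shaped about every point of some ball of radius $m^{-26}$ from sets with $\Delta^*\ge\epsilon_0$.*

*Proof* Take $J=1$, so that $\|\nabla g\|\le m^{25}$ at the zeros of $g$. By the proof of Lemma 4.2, every $c'$ within $m^{-26}$ of the center found there satisfies $g(c')>0$, and $\nabla g(u)^T(u-c')<0$ at all zeros $u$. Hence $S$ is star-shaped about $c'$. A function value answers a membership query, so the proof of Theorem 4.1(i) applies. □

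## 5 Algorithm

We combine Proposition 2.1 with the center-of-gravity method [13, 14]. A reversal for a trial center leads to a tangent plane that separates it from every regular center.

**Algorithm for Testing Star-Shapedness**

**Parameters** $\delta=1/(32L^3\sqrt m)$, $T=\lceil3m\log(4L^3)\rceil$, $n_0=\lceil(2/\epsilon)\log(3T)\rceil$.

**Step 0** Set $X=B(0,R+1)$.

**Step 1** Let $c$ be the centroid of $X$. Run the procedure of Proposition 2.1 independently $n_0$ times. If no reversal is found, accept.

**Step 2** Given a reversal $(u',u'')$, choose $k$ with $g_k(u')\le0<g_k(u'')$. Bisect $[u',u'']$, preserving these inequalities, until its length is at most $\delta$.

**Step 3** Let $v$ be the forward-difference gradient of $g_k$ at $u'$ with step $\delta$, or $\nabla g_k(u')$ if gradients are available. If $v=0$, reject. Otherwise, replace $X$ by $\{c'\in X\mid v^T(c'-c)\ge0\}$.

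**Step 4** If $T$ cuts have been made, reject. Otherwise, go to Step 1.

The index in Step 2 exists. Indeed, all components in some $\mathbf C_i$ fail at $u'$, and not all of them fail at $u''$.

**Theorem 5.1** *Suppose that Assumption 2.1 holds, with any $K$ and any sets $\mathbf C_i$, and let $\Lambda=\log(mL/\epsilon)$. The algorithm always accepts if there is a regular center, and it rejects with probability at least $2/3$ if $\Delta^*\ge\epsilon$. Its cost is $O(m^2\Lambda+m\Lambda^3/\epsilon)$ with function values, and $O(m\Lambda^3/\epsilon)$ with values and gradients.*

*Proof* If $\Delta^*\ge\epsilon$, each round accepts with probability at most $(1-\epsilon/2)^{n_0}\le1/(3T)$, and there are at most $T$ rounds.

Now let $c^*$ be a regular center, and put $B^*=B(c^*,1/(2L^2))$. Since $c^*\in S$, the initial set $X$ contains $B^*$. We show that every cut retains $B^*$.

The segment in Step 2 lies between $c$ and a safe point, and hence in $B(0,R+1)$. Let $u^0$ be the zero of $g_k$ on the final segment that is nearest to $u''$. Then $\nabla g_k(u^0)^T(u^0-c)\ge0$. By (2), $\nabla g_k(u^0)^T(u^0-c')\le-1/(2L)$ for all $c'\in B^*$. Subtracting,

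$$\nabla g_k(u^0)^T(c'-c)\ge1/(2L).$$

Assumption 2.1 gives $\|v-\nabla g_k(u^0)\|\le2L\delta\sqrt m$, and $\|c'-c\|\le4L$. Thus $v^T(c'-c)\ge1/(4L)$. Hence $v\ne0$, and $B^*$ is retained.

By Grünbaum's theorem [15], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<e^{-1/3}$ of its volume. The initial volume of $X$ is at most $(4L^3)^m$ times that of $B^*$. Therefore $T$ cuts are impossible, and the algorithm accepts.

Finally, each round uses $O(\Lambda^2/\epsilon)$ evaluations in Step 1, $O(\Lambda)$ in Step 2, and at most $m$ in Step 3. The last are unnecessary when gradients are supplied. Since $T=O(m\Lambda)$, the cost bounds follow. □

## 6 Conclusions

Star-shapedness about a prescribed point, as assumed in [1], can be tested at a cost independent of the number of random variables. This does not extend to the existence of some center for formula (1). For fixed small $\epsilon$, the worst-case cost is at least linear in $m$ with gradients and at least quadratic without them, even if the center is promised to be close to the origin. When $L$ is a polynomial in $m/\epsilon$ as in Theorem 4.1, the bounds are sharp in both $m$ and $\epsilon$ up to logarithmic factors.

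The hard functions oscillate rapidly, and we have not optimized the constants or the exponent $25$. The upper bound counts evaluations only, and not the work of computing centroids. We leave open whether the logarithmic factors can be removed, and how small $L$ can be in a quadratic lower bound.

## Appendix

*Proof of Lemma 3.1* Part (i) follows from the law of large numbers and the fact that $\sqrt d\,\theta_1$ is standard normal.

Condition on $\theta$, and write $a_i=\Sigma^{1/2}\xi_i$, where $\Sigma=I-\theta\theta^T/\sigma^2$ and the $\xi_i$ are independent standard normal vectors. Note that $(\eta/\sigma)^2I\preceq\Sigma\preceq I$.

Consider (iii). The components of the rows orthogonal to $\theta$ are standard normal in dimension $d-1$. For $n\le d-1$, an $n\times(d-1)$ standard normal matrix has least singular value below $\sqrt{d-1}-\sqrt n-s$ with probability at most $e^{-s^2/2}$ [16, Theorem II.13]. Take $s=\sqrt d/4$ and $n\le d/25$. By (3), the probability that (iii) fails is at most $\Gamma e^{-d/32}=o(1)$.

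Consider (ii). We have $\|a_i\|\le\|\xi_i\|$, the variance of $a_i^T\theta$ is at most $\eta^2$, and that of the first coordinate of $a_i$ is at most $1$. Normal tail bounds and a union bound give the first two assertions, and show that all first coordinates are at most $\sqrt d/4$ in absolute value. Since $\|a_i\|\ge\sqrt d/2$ by (iii), the third assertion follows.

Finally, consider (iv). For a unit vector $w$, the set $\{\xi\mid|\xi^Tw|\ge1/2\}$ has normal probability greater than $0.6$. These sets are unions of two half-spaces, so they induce at most $s_M=(eC_0)^{2d+2}$ subsets of any $M$ points. By the Vapnik–Chervonenkis inequality [17, Theorem 12.5], some empirical frequency deviates from its mean by more than $0.1$ with probability at most $8s_Me^{-M/3200}=o(1)$. Outside this event, for every $v$, at least $M/2$ rows satisfy

$$|a_i^Tv|=|\xi_i^T\Sigma^{1/2}v|\ge\|\Sigma^{1/2}v\|/2\ge\eta\|v\|/(2\sigma).$$

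Since $\sigma\le2$ by (i), this proves (iv). □

## References

1. Royset, J.O., Polak, E.: Extensions of stochastic optimization results to problems with system failure probability functions. J. Optim. Theory Appl. **133**, 1–18 (2007)
2. Deák, I.: Three digit accurate multiple normal probabilities. Numer. Math. **35**, 369–380 (1980)
3. Krasnosel'skii, M.A.: Sur un critère pour qu'un domaine soit étoilé. Mat. Sb. **19**, 309–310 (1946)
4. Schaefer, M., Štefankovič, D.: How hard is it to be a star? Convex geometry and the real hierarchy. arXiv:2506.18818 (2025)
5. Chen, X., Freilich, A., Servedio, R.A., Sun, T.: Sample-based high-dimensional convexity testing. arXiv:1706.09362 (2017)
6. Chen, X., De, A., Nadimpalli, S., Servedio, R.A., Waingarten, E.: Lower bounds for convexity testing. arXiv:2410.17958 (2024)
7. Epstein, R., Silwal, S.: Property testing of LP-type problems. In: Proc. ICALP (2020)
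8. Rashtchian, C., Woodruff, D.P., Zhu, H.: Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In: Proc. APPROX/RANDOM (2020)
9. Dagan, Y., Kur, G., Shamir, O.: Space lower bounds for linear prediction in the streaming model. In: Proc. COLT (2019)
10. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Proc. COLT (2020)
11. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proc. STOC (2018)
12. Ergün, F., Kannan, S., Kumar, S.R., Rubinfeld, R., Viswanathan, M.: Spot-checkers. J. Comput. Syst. Sci. **60**, 717–751 (2000)
13. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Sov. Math. Dokl. **6**, 286–290 (1965)
14. Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM **12**, 395–398 (1965)
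15. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
16. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
17. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer, New York (1996)
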